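\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\def\reals{{\mathbb R}}
\def\eps{{\varepsilon}}
\def\one{{\mathbf 1}}
\def\NN{{\cal N}}
\def\spr{{\rm spr}}
\def\Scale{\textsc{Scale}}
\def\Zoom{\textsc{Zoom}}
\def\Peel{\textsc{Peel}}
\def\Split{\textsc{Split}}

\begin{document}
\title{Finding a Point in the Convex Hull Privately\\ from an Almost Optimal Number of Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many points of a $d$-dimensional grid with step $1/X$ does a differentially private algorithm need in order to output a point in their convex hull? The algorithm of Kaplan, Sharir and Stemmer uses about $d^4\log X$ points. The best bounds with an iterated-logarithm dependence on the grid are $\tilde O(d^{2.5}2^{O(\log^*X)})$ and $\tilde O(d^{5.5}\log^*X)$.

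We show that $\tilde O(d^{1+\alpha}\log^*X)$ points suffice, for every fixed $\alpha>0$, and that $\Omega(d\log^*X)$ points are necessary. For a constant privacy parameter, the output on $n$ points has Tukey depth $\Omega(n/d)$. The algorithm weights the points so that all leverage scores are small, and returns a random convex combination. Finding the weights may require solving about $d$ one-dimensional problems, and we arrange for each input point to affect only a few of them. The result concerns sample complexity: the algorithm is not efficient.
\end{abstract}

\section{Introduction}

A statistic computed from personal records can betray those records, even when they carry no names. Differential privacy excludes this by limiting the effect of any one record on the distribution of the output.

\begin{definition}[Dwork et al.~\cite{DMNS}]
Two random variables $A,B$ are \emph{$(\eps,\delta)$-close} if $\Pr[A\in T]\le e^\eps\Pr[B\in T]+\delta$ for every event $T$, and the same holds with $A$ and $B$ exchanged. An algorithm is \emph{$(\eps,\delta)$-differentially private} if its outputs on any two inputs that differ in one entry are $(\eps,\delta)$-close.
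\end{definition}

A private algorithm cannot simply return one of its inputs. This makes the following task nontrivial.

\medskip
\noindent\fbox{\parbox{0.96\textwidth}{{\bf The private interior point problem.}
The input consists of $n$ points of the grid $\{0,1/X,\dots,1\}^d$, where $X\ge2$. Output, with $(\eps,\delta)$-differential privacy, a point of $\reals^d$ that lies in their convex hull with high probability. The least $n$ for which this is possible is the \emph{sample complexity}.}}
\medskip

The \emph{Tukey depth} of a point is the least number of input points in a closed halfspace containing it. It is positive exactly on the convex hull.

\subsection{Previous Work}

In this discussion $\eps$ is constant, and $\tilde O$ hides powers of $\log(d\log^*X/\delta)$. For $d=1$, Bun et al.~\cite{BNSV} proved that $\Omega(\log^*X)$ points are needed, and Cohen et al.~\cite{CLNSS} proved that $\tilde O(\log^*X)$ suffice.

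For general $d$, Beimel et al.~\cite{BMNS} gave the upper bound $\tilde O(d^{2.5}2^{O(\log^*X)})$ and the lower bound $\Omega(d\log(1/\delta)+\log^*X)$. Afzali, Ashtiani and Smith~\cite{AAS} recently recovered this upper bound in a more general framework. Nissim, Tsfadia and Yan~\cite{NTY} obtained $\tilde O(d^{5.5}\log^*X)$, and asked whether the power of $d$ can be lowered without an exponential loss in $\log^*X$. These algorithms fix one coordinate at a time. Karni and Tsfadia~\cite{KT} refined that approach for the related problem of learning halfspaces, reaching $\tilde O(d^{2.5}\log^*X)$.

A second line of work concerns running time. Kaplan, Sharir and Stemmer~\cite[Theorem 5.1]{KSS} find a point of depth $n/(4d)$ from $O(d^4\log(dX/\delta)/\eps)$ points in time about $n^d$. Kaplan et al.~\cite{KMMST} find a point in the hull in polynomial time. Their sample size is polynomial in $\log X$ and has degree $17$ in $d$.

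\subsection{Our Construction}

\begin{theorem}\label{thm:main}
For every $\alpha>0$ there is a constant $c$ such that the following holds for all $\eps\in(0,1]$ and $\delta\in(0,1/2)$. If
\[
n\ \ge\ c\,\frac{d^{1+\alpha}\log^*X}{\eps}\,\log^c\frac{d\log^*X}{\delta},
\]
then some $(\eps,\delta)$-differentially private algorithm returns, with probability at least $1-\delta$, a point in the convex hull whose Tukey depth is $\Omega(\eps n/d)$.
\end{theorem}

Theorem~\ref{thm:lower} gives the lower bound $\Omega(d\log^*X)$. The joint dependence on $d$ and $X$ is therefore determined up to $d^\alpha$ and logarithmic factors. Compared with \cite{KSS}, the factor $d^4\log X$ becomes $d^{1+\alpha}\log^*X$. We do not retain their running time or their constant in the depth. Our algorithm uses exact real computation and exhaustive search.

We give each point a weight so that all leverage scores are $O(d/n)$. A random convex combination with roughly these weights is then private. The difficulty is that the weights of the other points must not reveal any one point.

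The log-weights solve a monotone system of equations. If they are known to within $\rho$, one noisy step determines them to within $\rho/2$. Repeating this takes about $\log\log X$ steps, which is too many, so we must skip scales. We can do so as long as the points move together under small changes in the equations. When a group of points can move separately, we locate the scale of its motion with a one-dimensional algorithm and cut the group off.

\medskip\noindent{\bf Avoiding composition over $d$ scales.}
There may be about $d$ such scales. We organize them in a recursion of constant depth $H$, in which the number of movable points drops by a factor of about $d^{1/H}$ per level. A point that cannot move in a call has negligible influence on it. A random choice ensures that a point is movable in only logarithmically many sub-calls before it is cut off.

Several ingredients are borrowed. The weights are an approximate Forster transform~\cite{Forster}, a tool used for non-private centerpoints in \cite{Cher,FD}. Leverage scores control the privacy of Gaussian sampling in \cite{BHS}. Our guarantee for the weights is a form of joint privacy~\cite{KPRU}. Selecting an interior point of estimates from disjoint subsamples follows \cite{NTY}. Charging a record against its chance of removal is in the spirit of \cite{GLMRT,CL}, and the final rounding follows Frank and Tardos~\cite{FT}.

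\section{Preliminaries}

\subsection{Parameters and privacy tools}

We first treat $\eps=1$. Fix $H=\lceil2/\alpha\rceil$; hidden constants depend only on $H$. Put $D=d+1$, $k=n/D$, and
\[
P=(n/\delta)^{c_1},\quad L=\lceil\log_2P\rceil,\quad b=\lceil(20D)^{1/H}\rceil,\quad \eta=L^{-2H-10},\quad q=bL^{4H+20}.
\]
Here $c_1$, and then $c_2$, are sufficiently large constants, and we assume
\begin{equation}\label{eq:k}
k\ \ge\ b^2L^{c_2}\log^*X .
\end{equation}
A quantity is \emph{negligible} if it is at most $n^{O(1)}/P$, and \emph{whp} means except with negligible probability. The algorithm has $n^{O(1)}$ steps. We say that a run \emph{fails} if an event claimed whp does not occur, and we analyze runs that have not failed.

\begin{lemma}[Composition]\label{lem:comp}
Consider two processes with $n^{O(1)}$ steps, the first of which fails with negligible probability. Suppose that after each history that has not failed, their next entries are $(\eps_t,\text{negligible})$-close, and that $\sum_t\eps_t\le\eps'\le1$ along every such history. Then the processes are $(\eps',\text{negligible})$-close.
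\end{lemma}
\begin{proof}
At each step, move negligible mass of the first law so that its density ratio to the second lies in $[e^{-\eps_t},e^{\eps_t}]$. After a failure let it follow the second law. The modified process is at negligible variation distance from the first, and its density ratio to the second lies in $[e^{-\eps'},e^{\eps'}]$.
\end{proof}

To \emph{publish} a vector with \emph{precision} $\rho$ is to add independent $N(0,\rho^2/L^2)$ noise to its entries. Whp every error is at most $\rho$. Publications of two vectors at Euclidean distance $\Delta\le\rho/L^2$ are $(O(L^2\Delta/\rho),1/P)$-close. Published values are called \emph{public}, and other data-dependent values \emph{hidden}, although only the final point is actually output.

\begin{theorem}[Cohen et al.~\cite{CLNSS}; see {\cite[Theorem 8]{NTY}}]\label{thm:ip}
There is an $(\eps',\delta')$-differentially private algorithm that, given $O\big(\frac{\log^*T}{\eps'}\log^2\frac{\log^*T}{\beta\delta'}\big)$ elements of an ordered set of size $T$, returns an element between their minimum and maximum with probability $1-\beta$.
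\end{theorem}

We use it with $\eps'=1/q$, $\delta'=\beta=1/P$ and $T=O(L+\log\log X)$. It then needs $m=O(qL^3\log^*X)$ inputs.

\subsection{Loads and systems}

Let $v_1,\dots,v_n\in\reals^D$, any $D$ of them independent. For log-weights $x\in\reals^n$ put
\[
M(x)=\sum_ie^{x_i}v_iv_i^\top,\qquad \ell_i(x)=k\,e^{x_i}v_i^\top M(x)^{-1}v_i,\qquad \ell_V=\sum_{i\in V}\ell_i .
\]
We call $\ell_i$, which is $k$ times the leverage score, the \emph{load} of point $i$. The loads sum to $n$ and form the gradient of the convex function $k\ln\det M$. They are unchanged when a constant is added to all coordinates, and $\ell_i$ is nonincreasing in $x_j$ for $j\ne i$. Inequalities between vectors are coordinatewise.

In a \emph{system}, some coordinates are \emph{fixed} and the rest are \emph{free}. For free $i$ we are given $\Psi_i(x)=\ell_i(x)+g_i(x_i)$, where $g_i$ is continuous and increases at rate at least $\lambda>0$. The system is \emph{affine of slope $\lambda$} if every $g_i$ is. For every $\xi$, the equation $\Psi=\xi$ on the free coordinates has a unique solution, by strong convexity. A \emph{pin} at $y$ of precision $\rho$ is the term $\eta(x_i-y_i)/\rho$, added to each $g_i$.

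\begin{lemma}[Comparison]\label{lem:cmp}
\begin{enumerate}
\item[(a)] If, for some $t$, we have $x-x'\ge t$ on $V$ and $x-x'\le t$ off $V$, then $\ell_V(x)\ge\ell_V(x')$.
\item[(b)] Let $t\ge0$. If $x\le x'+t$ on the fixed coordinates and $\Psi(x)\le\Psi(x')+\lambda t$ on the free ones, then $x\le x'+t$.
\item[(c)] Let $x=x'$ on the fixed coordinates and $e=\Psi(x)-\Psi(x')$. Then $\sum_i|g_i(x_i)-g_i(x'_i)|\le\|e\|_1$. In an affine system, $\lambda\|x-x'\|_\infty\le\|e\|_\infty$, and the loads of free points differ by at most $2\|e\|_\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
Pass from $x'+t$ to $x$ by raising $V$ and lowering its complement. Neither move decreases $\ell_V$, which proves (a). If $V=\{x>x'+t\}$ were nonempty in (b), then (a) would give $\sum_V(\Psi_i(x)-\Psi_i(x'))>\lambda t|V|$. For (c), apply (a) to $\{x>x'\}$ and to $\{x<x'\}$, and use (b).
\end{proof}

\paragraph*{Deleting a point.}
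If $\ell_o(x)\le20$, deleting $o$ leaves a matrix between $(1-20/k)M(x)$ and $M(x)$. So the other loads increase by amounts $e_i$ with
\begin{equation}\label{eq:del}
\textstyle\sum_ie_i\le20,\qquad 0\le e_i\le 40\,\ell_i(x)/k .
\end{equation}

\paragraph*{Sampling.}
To \emph{sample} a set $W$, assign its points independently and uniformly to $m$ groups. In the $g$th sample, each point of group $g$ is replaced by $m$ copies sharing one log-weight, and the rest of $W$ is deleted. Sums in a sample count all copies.

We use the matrix Bernstein inequality~\cite{Tropp} in the following form. If $A_i$ are independent symmetric $D\times D$ matrices of mean zero, $\|A_i\|\le a$ and $\|\sum{\bf E}A_i^2\|\le a$, then $\Pr[\|\sum A_i\|>t]\le2De^{-t^2/(3a)}$ for $t\le1$. Let $x$ be fixed before the sampling, with loads at most $20$ on $W$. Taking coordinates in which $M(x)=I$, and $a=20m/k$, we see that whp each sample changes $M(x)$ by a factor $1\pm\eta/100$. The load of each copy is then within $\eta/4$ of the original load. We say that the samples are \emph{faithful} at $x$.

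\subsection{Three subroutines}

\paragraph*{Choosing a scale.}
$\Scale(Y_1,\dots,Y_m;\phi)$ draws $u\in[0,1)$ uniformly and applies Theorem~\ref{thm:ip} to the integers $I_g=\lfloor u+\log_2\max(1,Y_g/\phi)\rfloor$. If the answer is $I$, it returns $\sigma=\phi2^I$. Whp $2\sigma\ge\min Y_g$, and either $\sigma=\phi$ or $\sigma\le2\max Y_g$. (An undefined $Y_g$ is set to $0$, and the $I_g$ are truncated to the domain. Neither happens in a run that has not failed.)

\paragraph*{Zooming.}
$\Zoom(\Psi,\xi,\rho)$ takes an affine system of slope $\lambda$. Let $\eta'=\eta/L^3$, let $T\ge0$ be least with $2^T\rho\lambda\ge\eta'$, and put $\rho_r=2^{T-r}\rho$. We will always have $T=O(L^2)$. Let $x^0$ solve $\Psi=\xi$. For $r=0,\dots,T$, publish $x^r$ with precision $\rho_r$, obtaining $y^r$, and if $r<T$ let $x^{r+1}$ solve
\[
\Psi(x)+\eta'(x-y^r)/\rho_r=\xi .
\]
The result is the hidden vector $x^T$ and its publication $y^T$. By Lemma~\ref{lem:cmp}(c), $\|\Psi(x^r)-\xi\|_\infty$ grows by at most $2\eta'$ per step. Hence $\|\Psi(x^r)-\xi\|_\infty\le\eta$ for all $r$. At each step, the slope times the precision is at least $\eta'/2$.

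\paragraph*{Cutting.}
Let $x^-,x^+$ agree off a set $W$ and have loads at most $20$ on $W$. Let $y^\pm$ be their publications on $W$ with precision $\rho=t_0/P^2\ge P$. To \emph{cut} $W$ at $t_0$, draw $t\in[t_0,2t_0]$ uniformly, and divide $W$ into $F=\{y^+-t>y^-\}$ and $W\setminus F$. The hidden \emph{cut vector} is $w=\max(x^-,x^+-t)$. The public \emph{center} $\max(y^-,y^+-t)$ is within $\rho$ of it. The \emph{radius} is $R=P\rho/20$.

\begin{lemma}\label{lem:cut}
Whp $|x^+_i-x^-_i-t|\ge P\rho$ for all $i$, and $\ell(w)\le\ell(x^+)$ on $F$, while $\ell(w)\le\ell(x^-)$ off $F$. Moreover, consider log-weights $x\le w+R$ with $M(x)\succeq e^{-R}M(w)$, allowing entries $-\infty$. Up to a total error $e^{-R}$, the loads on $F$ depend only on the coordinates in $F$ and sum to a fixed integer multiple of $k$, and the other loads depend only on the other coordinates.
\end{lemma}
\begin{proof}
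The set $\{x^+-t>x^-\}$ changes at $n$ or fewer values of $t$. Between them, $M(w)=e^{-t}A+B$ for fixed positive semidefinite $A,B$. Diagonalizing these simultaneously shows that the eigenvalues of $e^{-t}AM(w)^{-1}$ are $1/(1+e^{t-t_a})$ for some $t_1,\dots,t_D\in[-\infty,\infty]$. Whp $t$ is at distance at least $t_0/P=20R$ from all these $O(nD)$ values. Then $F=\{x^+-t>x^-\}$, and the load inequalities follow from monotonicity.

Choose coordinates with $M(w)=I$, and let $E$ be the span of the eigenvectors whose eigenvalue is near $1$. The vector $e^{w_i/2}v_i$ is within $e^{-10R}$ of $E$ if $i\in F$, and of $E^\perp$ otherwise. Replace each vector by the corresponding projection. This changes $M(x)$ by $O(ne^{-9R})$, and hence each load by $O(kne^{-6R})$. The projected configuration is a direct sum, for which the claims are exact, with $\ell_F=k\dim E$.
\end{proof}

Our procedures obey the following rule, which we verify as we go.

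\begin{quote}
(R) After a cut of $W$ with precision $\rho$, every equation for points of $W$ has slope at least $\eta/\rho$. Its solution is within $O(\rho/\eta)$, in maximum norm, of the cut vector or of a vector computed since the cut.
\end{quote}

So all later vectors stay within $R/2$ of the cut vector. Lemma~\ref{lem:cut} applies to them, also after deleting one point of $W$ and after sampling that is faithful at such a vector within $O(\rho/\eta)$ of them. Let $A$ be a set obtained from $\{1,\dots,n\}$ by successive cuts. On vectors that stay this close on each of the sets that were cut, we get three consequences.
\begin{enumerate}
\item[(C1)] The loads on $A$ depend only on $x_A$, up to a negligible error. To see this, go through the cuts in order, resetting the other side to the values at which it is held during the subsequent cuts.
\item[(C2)] $\ell_A$ is negligibly close to a fixed multiple of $k$, by induction over the cuts. Translating $x_A$ moves all loads on $A$ in the same direction, so it changes each of them negligibly.
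\item[(C3)] If a cut of radius $R$ separates $o$ from $A$, deleting $o$ changes the loads on $A$, in later equations, by at most $2e^{-R}$.
\end{enumerate}

\section{From weights to a point in the hull}\label{sec:red}

Sections~\ref{sec:peel} and~\ref{sec:split} prove the following theorem. For an index $o$, the \emph{twin run} is the run of the algorithm without $v_o$, with the same parameters.

\begin{theorem}\label{thm:weights}
Assume (\ref{eq:k}), and suppose that all loads equal $1$ at some vector of maximum norm at most $N=n^{O(1)}\log X$. There is an algorithm that outputs $y\in\reals^n$ such that whp all loads at $y$ are at most $20$. For every $o$, the vector $(y_i)_{i\ne o}$ is $(1/4,\text{negligible})$-close to the output of the twin run.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Removing degeneracies.} Scale the input to $p_i\in\{0,\dots,X\}^d$. Put $v_i=(1,\,p_i+\zeta(i,i^2,\dots,i^d))$, where $\zeta=(nX)^{-c_3d^2}$ for a large constant $c_3$. The determinant of any $D$ of these vectors is a polynomial in $\zeta$ with integer coefficients of size $(nX)^{O(d^2)}$. Its leading coefficient is a nonzero Vandermonde determinant, so its absolute value is at least $\zeta^d/2$.

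By the Cauchy--Binet formula, $\ln\det M(x)$ is at least the sum of the $D$ largest coordinates of $x$, minus $n^{O(1)}\log X$. If $\sum x_i=0$, that sum is at least $\|x\|_\infty/(2n)$. So $\ln\det M$ has a minimizer of norm $n^{O(1)}\log X$ on this hyperplane. All loads equal $1$ there, and Theorem~\ref{thm:weights} supplies $y$.

\emph{The random combination.} Draw independent $\beta_i\sim N(1,L^{-2})$, and let $(1,\tilde p)$ be proportional to $\sum\beta_ie^{y_i/2}v_i$. This sum is Gaussian with covariance $M(y)/L^2$. After normalizing the covariance, deleting $o$ changes its law in one direction only: the mean moves by $O(L/\sqrt k)$, and the variance changes by a factor $1+O(1/k)$. The two laws are thus $(O(L^2/\sqrt k),1/P)$-close. By Lemma~\ref{lem:comp}, $\tilde p$ is $(1/2,\text{negligible})$-close to its value in the twin run. Two inputs that differ in entry $o$ have the same twin run, so $\tilde p$ is $(1,\delta)$-differentially private.

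Whp all $\beta_i\in[1/2,3/2]$. Let $u\ne0$ be orthogonal to $(1,\tilde p)$, and put $a_i=e^{y_i/2}\langle u,v_i\rangle$, scaled so that $\sum a_i^2=1$. The load bound gives $a_i^2\le20/k$, and so $\sum|a_i|\ge\sqrt{k/20}$. Since $\sum\beta_ia_i=0$, the positive $a_i$ contribute at least a quarter of $\sum|a_i|$. There are therefore at least $k/80$ of them. Thus $\tilde p$ has depth at least $k/80$ among the perturbed points.

\emph{Rounding.} The hull of any set of grid points is defined by integer inequalities $\langle u,p\rangle\le u_0$ with $\|u\|_1\le B=(dX)^{O(d)}$, by Cramer's rule. Dirichlet's theorem gives an integer $1\le t\le(4B)^d$ and $a\in{\mathbb Z}^d$ with $\|t\tilde p-a\|_\infty\le1/(4B)$. We output $a/t$. If $\tilde p$ is within $\zeta n^d$ of such a hull, then
\[
\langle u,a\rangle\le tu_0+tB\zeta n^d+1/4<tu_0+1,
\]
so $a/t$ lies in the hull, by integrality. This applies to every subset of the input that omits fewer than $k/80$ points. Hence $a/t$ has depth at least $k/80$.

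For general $\eps$, run this algorithm on $\lfloor\eps n/2\rfloor$ input points drawn without replacement. This is $(\eps,\delta)$-differentially private by amplification by subsampling~\cite{BBG}, and the bound on $n$ implies (\ref{eq:k}) for the subsample.
\end{proof}

\section{The case of a fixed core}\label{sec:peel}

We work within a set $C$ of points, the \emph{cluster}. Coordinates outside $C$ are fixed at public values. A hidden subset $K\subseteq C$, the \emph{core}, is fixed at hidden values. The procedure \Peel\ cuts pieces off $C$ and \emph{freezes} them at public values. The points of $C$ that are not frozen are \emph{live}, and the live points outside $K$ are free. Pins and publications involve all live points, so that they do not reveal $K$.

A call $\Peel(h,\Psi,[\tau_-,\tau_+],\gamma)$ receives an affine system $\Psi$. Let $Z^\pm$ solve $\Psi=\tau_\pm$ at the start of the call. A live point is \emph{active} in the call if $Z_i^+-Z_i^->\gamma$. The preconditions are:
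\begin{itemize}
\item at most $a_h=b^h\lfloor k/10\rfloor$ points are active, and $\gamma\ge P$;
\item $L\eta(L+12)^h\le\tau_+-\tau_-\le1/10$;
\item the live points have loads at most $2-2(\tau_+-\tau_-)$ at $Z^-$.
\end{itemize}
A vector $x\in[Z^-,Z^+]$ is \emph{safe} at a live point $i$ if $i\in K$ or $\Psi_i(x)\le\tau_+$. In either case $\ell_i(x)\le\ell_i(Z^-)+\tau_+-\tau_-\le2$.

\paragraph*{The procedure.}
If $h=0$, solve $\Psi=(\tau_-+\tau_+)/2$, and return the solution and its publication with precision $P\gamma$.

If $h\ge1$, put $\omega=(\tau_+-\tau_-)/(L+12)$ and $\tau_s=\tau_-+(s+6)\omega$. We proceed in rounds. Let $\Phi$ be $\Psi$ plus the pin set in Step 5 of the previous round, if there was one. Let $U(s)$ solve $\Phi=\tau_s$ at the start of the round, and put $r(s)=U(L+s)-U(-s)$.
\begin{enumerate}
\item Draw $s\in[1,2]$ uniformly and sample the live points. Let $Y_g$ be the $\lceil3a_{h-1}/(4m)\rceil$th largest entry, over group $g$, of $r(s)$ computed in the $g$th sample. Put $\sigma=\Scale(Y_1,\dots,Y_m;P^4\gamma)$.
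\item Draw $j\ge1$ with probability $2^{-j}$. With $\gamma_j=2\sigma P^{2(L-j)}$, call $\Peel(h-1,\Phi,[\tau_j,\tau_{j+1}],\gamma_j)$. It returns a hidden $w$ and a public $y$. Let $\Phi'$ be $\Phi$ plus the pin at $y$ of precision $P\gamma_j$.
\item Run $\Zoom(\Phi',\tau_{L+4},\sigma/P^3)$, obtaining $x^+,y^+$. If $\sigma=P^4\gamma$, return them.
\item For live $i$, let $f_i(t)$ be $4(y_i-t)/\gamma_{j-1}-1$, clipped to $[0,1]$. For other $i$ let $f_i=0$. With the free set of the start of the round, let $x(s)$ solve $\Phi_i(x)-\omega f_i(x_i)=\tau_s$. Publish the numbers $\int_{-2}^{-1}f_i(x_i(s))\,ds$ with precision $1/3$. Let $A$ consist of the live points whose published value exceeds $1/2$.
\item Run $\Zoom(\Phi',\tau_{-4}-4\cdot\one_A,\sigma/P^3)$, obtaining $x^-,y^-$. Cut the live set at $\sigma/P$, and freeze $F$ at the center. The pin for the next round is at the center and has precision $\sigma/P^3$.
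\end{enumerate}
We abort if $j\ge L$ or if there are more than $bL/\eta$ rounds. The equations of Step 4 ignore the cuts made in Step 2. For rule (R), and for the status of a point, we regard them as solved at the start of the round.

\paragraph*{Utility.}

\begin{lemma}\label{lem:peel}
Whp the following hold in a call that meets the preconditions.
\begin{enumerate}
\item[(a)] Every equation in the call or its sub-calls has its fixed coordinates in $[Z^-,Z^+]$. It can be written as $\Psi_i(x)=p_i(x_i)$, where $p_i$ is nonincreasing and, for every live $i$,
\[
p_i(Z_i^-)\ge\tau_-+10\eta,\qquad p_i(Z_i^+)\le\tau_+-10\eta .
\]
Its unsampled solution lies in $[Z^-,Z^+]$ and has loads at most $15$ on the live points.
\item[(b)] The returned hidden vector is safe at all live points, and is published with precision $P\gamma$. Each frozen piece consists of active points. It comes from a cut of precision at least $P\gamma$, whose cut vector is safe on the piece.
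\item[(c)] The sub-calls meet their preconditions, and rule (R) holds.
\end{enumerate}
\end{lemma}
\begin{proof}
The case $h=0$ is immediate. We use induction on $h$ and on the rounds, with the extra invariant that the pin in $\Phi$ is at least $-\eta$ at $U(-3)$.

An equation of this call has at most three pins beyond $\Psi$. Each is centered within its precision of $[Z^-,Z^+]$, so it is at most $\eta$ at $Z^-$ and at least $-\eta$ at $Z^+$. The right-hand sides lie in $[\tau_{-4},\tau_{L+4}]$, apart from the term $-4$ on $A$. In Step 4 we have $U(-2)\le x(s)\le U(0)$, so $i\in A$ implies $y_i-Z_i^->\gamma_{j-1}/4$. The pin at $y$ is then below $-\eta P/4\le-4$ at $Z_i^-$, which compensates for this term. As $\omega\ge L\eta$, the inequalities in (a) follow. They pass from a sub-call to the call because $Z^-\le U(j)\le U(j+1)\le Z^+$. Lemma~\ref{lem:cmp}(b) places the solutions in $[Z^-,Z^+]$. By the invariant, $U(s)$ is safe for $-3\le s\le L+3$, and so are the solutions in Step 4.

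The samples are faithful at $U(-3),U(0),U(L)$ and $U(L+3)$. By comparison, the sampled $r(s)$ lies between $r(0)$ and $r(3)$. Whp every group contains at least $\lceil3a_{h-1}/(4m)\rceil$ of the $a_{h-1}$ largest entries of $r(0)$, if there are that many entries, and fewer than this number of the $\lceil a_{h-1}/2\rceil$ largest entries of $r(3)$. Therefore
\begin{equation}\label{eq:pivot}
|\{r(0)>2\sigma\}|<a_{h-1},\qquad\text{and}\qquad |\{r(3)\ge\sigma/2\}|\ge a_{h-1}/2\ \text{ unless }\sigma=P^4\gamma .
\end{equation}
The first inequality and the safety of $U(j)$ give the preconditions of the sub-call.

The sub-call returns $w\ge U(j)$ with $\Phi(w)\le\tau_{j+1}$, so $x^+\ge w$ by comparison. Both pins in $\Phi'$ are thus at least $-\eta$ at $x^+$. Hence $\Psi(x^+)\le\tau_{L+4}+3\eta$, and $x^+$ is safe. The same holds for the other solutions of this zoom. By Lemma~\ref{lem:cmp}, those of Step 5 lie below $x^+$ and have loads at most $15$.

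Suppose that the round reaches Step 5. Every $Y_g$ is at most the reciprocal of the slope of $\Phi$, so the slope of $\Phi'$ is at most $3/\sigma$. This has two consequences. First, on $A$ we have $\Phi'(x^+)-\Phi'(x^-)\ge4$ and $\ell(x^+)\le2$, so $x^+-x^-\ge2\sigma/3$ and
\begin{equation}\label{eq:A}
A\subseteq F .
\end{equation}
Second, a point that stays live has $x_i^+-x_i^-\le2\sigma/P$. Each pin therefore changes by at most $\eta$ between $x_i^+$ and $x_i^-$, and $\Psi_i(x^-)\le\tau_{-4}+5\eta$ if $i$ is free.

Let $w^0$ be $x^-$ with the entries in $F$ raised to their frozen values, so that $x^-\le w^0\le x^+$. In the next round, the pin is at most $\eta$ in absolute value at $w^0$, and $\Phi(w^0)\le\tau_{-3}$. Hence $U(-3)\ge w^0$, and the invariant persists.

On $F$, the value of $\Psi$ at the cut vector is at most $\Psi(x^+)$, and $x^+-x^->\gamma$. Cut vectors of the sub-call lie above $U(j)$, so the invariant makes them safe for $\Psi$ too. This proves (b).

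Finally, the precision $\sigma/P^3$ is below $\eta$ divided by the slope of $\Phi'$, and $P\gamma_j$ is at most the precision of any cut in the sub-call. This gives the slopes in (R). Each equation has residual $O(1)$ at $Z^-$ (in the first round), at $w^0$, at $w$, or at the previous vector of its zoom. Lemma~\ref{lem:cmp}(c) gives the distances in (R).
\end{proof}

The next lemma is what limits the privacy cost.

\begin{lemma}\label{lem:rounds}
Whp each point is active in at most $L+1$ direct sub-calls of a call, and the call has at most $bL/\eta$ rounds.
\end{lemma}
\begin{proof}
Fix a live point $i$ and condition on everything up to Step 1 of a round. Let $j_0$ be the least value of $j$ for which $i$ would be active in the sub-call. If $j>j_0$ and $i$ is still live after the sub-call, then
\[
w_i\ge U_i(j_0+1)>U_i(0)+\gamma_{j_0}\ge U_i(0)+\gamma_{j-1}.
\]
So $f_i=1$ throughout Step 4, and $i$ is frozen by (\ref{eq:A}), unless the call has already returned. Since $\Pr[j>j_0\mid j\ge j_0]=1/2$, the first claim follows.

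Consider a round other than the last. Let $E$ consist of the points that are active in its sub-call or are frozen during the round. For free $i\notin E$, comparison gives $x_i^-\le U_i(j+1)\le w_i+\gamma_j$. Together with $x_i^+\ge w_i$, this shows that the pin at $y$ is at most $3\eta$ in absolute value at $x_i^\pm$. Thus $\Phi_i(x^+)\ge\tau_{L+4}-4\eta$ and $\Phi_i(x^-)\le\tau_{-4}+4\eta$.

Apply Lemma~\ref{lem:cmp}(a) to $V_+=\{U(L+3)>x^+\}$. In the nonnegative sum $\ell_{V_+}(U(L+3))-\ell_{V_+}(x^+)$, a point outside $E$ contributes at most $-\omega/2$, and a point of $E$ at most $2$. So $|V_+|=O(|E|/\omega)$. The same argument applies to $V_-=\{x^->U(-3)\}$. There we use $\ell_E(x^-)=O(|E|)$, which holds for the frozen pieces by Lemma~\ref{lem:cut}.

Outside $E\cup V_+\cup V_-$ we have $r(3)\le x^+-x^-<\sigma/2$. By (\ref{eq:pivot}), $|E|=\Omega(\omega a_{h-1})$. The sets $E$ consist of points active in the call, and each point lies in at most $L+2$ of them. The number of rounds is therefore $O(Lb/\omega)\le bL/\eta$.
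\end{proof}

\section{Handling arbitrary clusters}\label{sec:split}

We now find a core, and divide what remains after peeling. Put $\Theta=L^{-2}$, $\nu=L^{-7}/4$ and $\theta=L^{-8}$. For a vector on $C$, let $\spr_\beta$ be its $\lceil\beta|C|\rceil$th largest entry minus its $\lceil\beta|C|\rceil$th smallest entry.

A call $\Split(C,y,\rho)$ has $\rho\ge P$ and fixes the coordinates outside $C$ at $y$. It requires that some vector within $\rho$ of $y$, and equal to $y$ off $C$, has loads at most $\kappa\le3/2$ on $C$. The first call is $\Split(\{1,\dots,n\},0,\max(N,P))$, with $\kappa=1$.

Let $\Psi$ be $\ell$ plus the pin at $y$ of precision $\rho$, with all of $C$ free, and let $\lambda=\eta/\rho$. Let $z(t)$ solve $\Psi=t$, and define
\[
\NN(t)=\{x:\ x=y\text{ off }C,\ \ x\ge z(-t),\ \ \Psi(x)\le t\}.
\]
\begin{enumerate}
\item Publish $|C|$ with precision $k/10$. If the result is below $k/4$, declare $y_C$ final and return.
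\item Draw $t\in[3\theta,4\theta]$ uniformly and sample $C$. Let $Y_g$ be the maximum of $\spr_{0.1}(x-x')$ over $x,x'\in\NN(t)$, computed in the $g$th sample. Put $\sigma=\Scale(Y_1,\dots,Y_m;P^5)$.
\item Put $Z=z(0)+\mu\one_C$, with $\mu\sim N(0,\rho^2/L^2)$. For $V\subseteq C$, let $x^V$ solve $\Psi=\theta$ on $V$ with the other coordinates fixed at $Z$. The core, fixed at $Z$, is
\[
K=\{i\in C:\ x_i^V\le Z_i+2n\sigma\text{ whenever }|V|\le|C|/2\}.
\]
\item Call $\Peel(H,\Psi,[\theta/4,\theta/2],P\sigma)$. Let $W$ be the remaining live set, all of which is free from now on. Let $\Psi'$ be $\Psi$ plus the pin of precision $P^2\sigma$ at the returned publication.
\item If $\sigma=P^5$, run $\Zoom(\Psi',\theta,1)$, declare its publication final on $W$, and go to Step 8. Otherwise run $\Zoom(\Psi',\theta,\sigma/P)$, obtaining $w',y'$. Let $\Psi''=\ell+g$ be $\Psi'$ plus the pin at $y'$ of precision $\sigma/P$, and let $\Lambda$ be its slope. Call $i\in W$ \emph{light} if $\theta-g_i(y'_i)<\Theta$, and \emph{heavy} otherwise.
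\item Do one of the following, each with probability $1/2$.
\begin{enumerate}
\item[(a)] Draw $\xi\in\{0,40\Theta\}^W$ uniformly, and put $t_0=4\Theta/\Lambda$.
\item[(b)] For $s\in\{\pm1\}^W$, let $\xi^s_i$ be $\Theta s_i/4$ for heavy $i$ and $0$ for light $i$. Let $x^s$ solve $\Psi''=\theta+\xi^s$, and let
\[
{\rm err}(s)=\min\big\{\|\Lambda(x^s-y')-\nu\one_V\|_1:\ V\subseteq W,\ 0.01\le|V|/|W|\le0.99\big\}.
\]
Draw $s$ with probability proportional to $\exp(-{\rm err}(s)/L^2)$, as in the exponential mechanism~\cite{MT}. Put $\xi=\xi^s$ and $t_0=\nu/(3\Lambda)$.
\end{enumerate}
\item Obtain $x^-$ from $\Zoom(\Psi'',\theta,t_0/P^2)$ and $x^+$ from $\Zoom(\Psi'',\theta+\xi,t_0/P^2)$. Cut $W$ at $t_0$ into two pieces, placed at the center.
\item Update $y$ with the public values of all pieces and final points. Call \Split\ on each piece from Steps 4 and 7, with its own copy of this $y$ and the precision of the cut that created it.
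\end{enumerate}
The output consists of the final values. We abort if the depth of \Split\ exceeds a large constant times $L$.

\subsection{Utility analysis}

We begin with the load bounds. Lowering the promised vector by $(\kappa+\eta)/\lambda$ on $C$ makes $\Psi\le0$. Hence $z(0)\ge y-(\kappa+2\eta)/\lambda$, and $\ell(z(0))=\lambda(y-z(0))\le\kappa+2\eta$ on $C$. By Lemma~\ref{lem:cmp}, a vector $x\in\NN(t)$ is within $t/\lambda$ of $z(0)$ and has loads at most $\kappa+2\eta+2t$. It also satisfies $\sum_C\Psi_i(x)\ge-t|C|$, and so
\begin{equation}\label{eq:l1}
\|\Psi(x)\|_1\le3t|C| .
\end{equation}

By (C2), $|\Psi(Z)|\le2\eta$. So $Z$, all $x^V$, and the vectors $Z^\pm$ of Step 4 belong to $\NN(\theta)$ and lie above $Z$. The preconditions of \Peel\ follow, since $a_H\ge n$. Its returned vector $w\ge Z$ has $\Psi(w)\le\theta/2$ on $W$. Comparison shows that the solutions in Step 5 lie above $w$, so they have $\Psi\le\theta+2\eta$.

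If $\sigma>P^5$, then $\sigma=O(\theta/\lambda)$, and thus $\eta P/\sigma\le\Lambda\le2\eta P/\sigma$. In particular $\theta-g_i(y_i')=\ell_i(w')\pm4\eta$. All equations above have residual $O(1)$ at an earlier vector, and the precisions of successive cuts decrease, so (R) holds. By Lemmas~\ref{lem:cmp}(c), \ref{lem:cut} and~\ref{lem:peel}, every recursive call meets its requirement with $\kappa+200\Theta$. Over $O(L)$ levels, $\kappa$ stays below $3/2$.

\begin{lemma}\label{lem:gap}
Let $x,x',u$ be within $O(1/\lambda)$ of $y$ and equal to it off $C$. Suppose that each has $\|\Psi\|_1=O(\theta|C|)$, and that $\spr_\beta(x-x')\ge s$. Then there is $V\subseteq C$ with $\beta/2\le|V|/|C|\le1-\beta/2$ such that
\[
\|\ell(u+t\one_V)-\ell(u)\|_1=O(\theta|C|)\qquad\text{for }0\le t\le s/(2n).
\]
The same holds in a sample that is faithful at $z(0)$.
\end{lemma}
\begin{proof}
One of $x-u$ and $x'-u$, say the first, has $\spr_{\beta/2}\ge s/2$. Its sorted entries thus have a gap of length at least $s/(2n)$ between the two quantiles. Let $V$ be the set above the gap. By (C2) we may translate $x$ on $C$ so that the gap starts at $0$. Lemma~\ref{lem:cmp}(a) then bounds $\ell_V(u+t\one_V)$ by $\ell_V(x)$ plus a negligible term, and Lemma~\ref{lem:cmp}(c) gives $\ell_V(x)\le\ell_V(u)+O(\theta|C|)$. Raising $V$ increases the loads on $V$ and decreases the others, so the $\ell_1$ change is twice the increase of $\ell_V$.
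\end{proof}

\begin{lemma}\label{lem:scale}
Whp the following hold.
\begin{enumerate}
\item[(a)] $\spr_{0.11}(x-x')\le2\sigma$ for all $x,x'\in\NN(2\theta)$.
\item[(b)] If $\sigma>P^5$, there is $V$ with $0.04\le|V|/|C|\le0.96$ and $\|\Psi(z(0)+t'\one_V)\|_1=O(\theta|C|)$, where $t'=\sigma/n^3$.
\end{enumerate}
\end{lemma}
\begin{proof}
After Step 1 we have $|C|\ge k/7$. For (a), fix a maximizing pair before the sampling. The samples are faithful at $x,x'$ and $z(-2\theta)$, so the pair restricts to a pair in the sampled $\NN(3\theta)$. Whp its top and bottom $11\%$ each make up at least $10\%$ of every group. Thus $\min Y_g\ge\spr_{0.11}(x-x')$.

For (b), write $u=z(0)$, choose coordinates with $M(u)=I$, and put $a_i=e^{u_i/2}v_i$. For $B\subseteq C$, list the points of $C$ whose vectors are within $e^{-t'}$ of the span of $\{a_i:i\in B\}$, in order of decreasing load. Consider all prefixes of these lists with $|B|\le3|C|/k$. There are $e^{O(L|C|/k)}$ of them. By Bernstein's inequality, the size and the total load of one prefix are each within $\theta|C|$ of $m$ times their values in a given group, except with probability $e^{-\Omega(\theta^2|C|/m)}$. By (\ref{eq:k}), whp this holds for all prefixes and groups.

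Some $Y_g$ is at least $\sigma/2$. Lemma~\ref{lem:gap} and (\ref{eq:l1}) give a set $V_g$ comprising between $5\%$ and $95\%$ of group $g$. Raising it by $t=\sigma/(4n)$ increases its load in the sample by $O(\theta|C|)$. Build $B\subseteq V_g$ greedily, adding a point as long as its distance from the current span exceeds $e^{-t'}$. Then $V_g$ is contained in the list of $B$.

The Gram matrix of $B$ has determinant at least $e^{-2Dt'}$ and eigenvalues at most $1$. So each eigenvalue is at least $e^{-2Dt'}\ge e^{-t/2}$. After raising, $V_g$ therefore has load at least $k|B|-1$, whence
\[
k|B|\le m\,\ell_{V_g}(u)+O(\theta|C|)\le3|C| .
\]
Take a prefix $V$ of the list of $B$ with exactly $|V_g|$ points in group $g$. These points have at least the load of $V_g$. So $V$ has the required size, and $\ell_V(u)\ge k|B|-O(\theta|C|)$. On the other hand, the eigenvalues of $\sum_Va_ia_i^\top$ after the first $|B|$ sum to at most $ne^{-2t'}$. Hence $\ell_V(u+t'\one_V)\le k|B|+1$. Since $\lambda t'\le\theta$, (b) follows.
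\end{proof}

\begin{lemma}\label{lem:core}
If $\spr_{0.12}(x-x')\le2\sigma$ for all $x,x'\in\NN(\theta)$, then $|C\setminus K|\le0.12|C|$.
\end{lemma}
\begin{proof}
By comparison, $x^V$ increases with $V$. For $|V|\le0.62|C|$ put $V^*=\{x^V>Z+2\sigma\}$. Since $x^V-Z$ vanishes off $V$, the hypothesis gives $|V^*|\le0.12|C|$. Lemma~\ref{lem:cmp}(b) gives $x^{V^*}\ge x^V-2\sigma$.

Choose a witnessing set for each point of $C\setminus K$, and call these sets $V_1,\dots,V_r$. Put $T_0=\emptyset$ and $T_a=(T_{a-1}\cup V_a)^*$. Then $x^{T_r}\ge x^{V_a}-2n\sigma$ for every $a$. So $x^{T_r}>Z$ on $C\setminus K$, and $C\setminus K\subseteq T_r$.
\end{proof}

\begin{lemma}\label{lem:progress}
If a call passes Step 1, then with probability at least $0.4$ all its pieces have size at most $(1-10^{-5})|C|$.
\end{lemma}
\begin{proof}
The pieces frozen by \Peel\ avoid $K$, so they are small by Lemmas~\ref{lem:scale}(a) and~\ref{lem:core}. We may thus assume that $\sigma>P^5$ and $|W|\ge0.995|C|$. We show that one of the two options in Step 6 succeeds whp.

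\emph{More than $10^{-4}|W|$ points are light.} Consider option (a), and put $\Delta=\Lambda(x^+-x^-)$. Then $\Delta=\xi-\ell(x^+)+\ell(x^-)\pm2\eta$ on $W$. Whp a third of the light points have $\xi_i=0$. These have $\Delta_i\le2\Theta$, so they are not in $F$. By (C2), whp the mean of $\Delta$ is at least $18\Theta$, while $\Delta\le40\Theta+2\eta$. So a fifth of the points have $\Delta_i\ge9\Theta$ and lie in $F$.

\emph{At most $10^{-4}|W|$ points are light.} Let $u$ equal $w'$ on $W$ and the corresponding cut vector on each frozen piece. By (C1) and Lemma~\ref{lem:peel}(b), $u\in\NN(2\theta)$. Apply Lemma~\ref{lem:gap} to $u$, $z(0)$ and the vector of Lemma~\ref{lem:scale}(b), noting that $\nu/\Lambda\le\sigma/(2n^4)$. Restricting to $W$ by (C1), we get $V\subseteq W$ with $0.01\le|V|/|W|\le0.99$ such that
\[
\textstyle\sum_W|\ell_i(\bar x)-\ell_i(w')|=O(\theta|W|),\qquad\text{where }\bar x=w'+(\nu/\Lambda)\one_V .
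\]

For the analysis, draw independent signs $s_i$ with mean $L^{-5}$ on $V$ and mean $0$ elsewhere. Then ${\bf E}\xi^s=\nu\one_V$ on the heavy points. Let $A$ be the set of heavy points with $\ell_i(\bar x)\ge0.8\Theta$. It misses only $O(\theta|W|/\Theta)$ heavy points. Define $x$ by adding to $\bar x_i$, for $i\in A$, the bounded quantity
\[
\ln\big(1+(\xi_i^s-{\bf E}\xi_i^s)/\ell_i(\bar x)\big).
\]
In coordinates with $M(\bar x)=I$, we have $M(x)-I=\sum_A(\xi_i^s-{\bf E}\xi_i^s)u_iu_i^\top/k$, for unit vectors $u_i$ with $\sum_A\ell_i(\bar x)u_iu_i^\top\preceq kI$. Matrix Bernstein, with $a=1/k$, gives $\|M(x)-I\|\le\eta$ whp. Up to a factor $1\pm2\eta$, the load of each $i\in A$ thus changes by $\xi_i^s-{\bf E}\xi_i^s$, and the other loads do not change. Consequently
\[
\|\Psi''(x)-\theta-\xi^s\|_1\le10^{-4}\nu|W|+O(\theta|W|),
\]
and ${\rm err}(s)\le2\cdot10^{-4}\nu|W|$ by Lemma~\ref{lem:cmp}(c).

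The biased signs have relative entropy at most $L^{-10}|W|$ with respect to uniform signs. So a fraction at least $\exp(-2L^{-10}|W|-2)$ of all sign vectors satisfy this bound. Whp option (b) therefore selects $s$ with
\[
{\rm err}(s)\le2\cdot10^{-4}\nu|W|+L^2(2L^{-10}|W|+2+L)\le3\cdot10^{-4}\nu|W| .
\]
Finally, $\Lambda(x^+-x^-)=\Lambda(x^s-y')\pm O(\eta)$, and the cut uses a threshold in $[\nu/3,2\nu/3]$ for this vector. So $F$ differs in at most $0.002|W|$ points from the set attaining ${\rm err}(s)$, and both pieces are small enough.
\end{proof}

It follows that whp the recursion ends within depth $O(L)$. A set made final in Step 5 is within $1$ of a vector with loads at most $2$, so its loads are at most $2e^2$. A set made final in Step 1 has at most $0.35k$ points, so its total load is negligible by (C2). By (C1) these bounds persist, up to a negligible error, when all final values are combined. This proves the load bound in Theorem~\ref{thm:weights}.

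\subsection{Privacy analysis}

Fix $o$. We apply Lemma~\ref{lem:comp} to the real run and the twin run. The history consists of the publications, the scales, the variables $\mu$, and the choices made outside the selection of scales. We extend the twin's history by drawing the entries that concern $o$ from their conditional law in the real run. The twin never reads these entries. It therefore suffices to compare the laws of the other entries, given a common history.

The two runs may have different cores. For an equation of \Peel, its \emph{shadow} is the same equation with $o$ deleted, but with the core of the real run fixed at $Z$. Primes denote objects of the twin run in the next lemma.

\begin{lemma}\label{lem:shadow}
There is $c=O(1/(k\lambda))$, with $c=0$ if $o\notin C$, for which the following holds when $\mu'=\mu+c$. For every equation of \Peel, sampled or not, whp the twin's solution is within $O(n\sigma)$ of the shadow's. Here $\sigma$ is the scale chosen by \Split.
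\end{lemma}
\begin{proof}
Every vector of $\NN'(\theta)$ extends to one of $\NN(2\theta)$. If $o\in C$, use (\ref{eq:del}) and give $o$ the coordinate $z_o(-2\theta)$. Otherwise use (C3). So the twin also satisfies the hypothesis of Lemma~\ref{lem:core}. Both $z(0)$ and $z'(0)$ lie in $\NN'(\theta)$. Their difference is therefore within $2\sigma$ of a constant $c$, outside a set of $0.24|C|$ points. The stated bounds on $c$ follow from (\ref{eq:del}) and (C3).

Let $V$ be the union of this set, $C\setminus K$, and $C\setminus K'$. Then $|V|\le|C|/2$, and $|Z-Z'|\le2\sigma$ off $V$. Let $Y^-$ and $Y^+$ solve $\Psi=\theta/4$ and $\Psi=\theta/2$ on $V$, with the other coordinates at $Z$. On $K$ both lie in $[Z,Z+2n\sigma]$, by the definition of $K$. Hence $Z^\pm\le Y^\pm\le Z^\pm+2n\sigma$ everywhere, where $Z^\pm$ belong to the call in Step 4. Comparison in the twin system gives $Z'-2\sigma\le Y^\pm\le x'^V+2\sigma$. So on $K'$ both are within $2(n+1)\sigma$ of $Z'$.

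The box $[Y^--4n\sigma,\,Y^++4n\sigma]$ thus contains $[Z^-,Z^+]$ and the fixed coordinates of both the twin and the shadow. It has width $O(n\sigma)$ on $K\cup K'$. Deletion and faithful sampling change the loads of live points at $Y^\pm$ by at most $\eta$. By Lemmas~\ref{lem:peel}(a) and~\ref{lem:cmp}(b), both solutions lie in the box. They satisfy the same equations off $K\cup K'$, so Lemma~\ref{lem:cmp}(b) finishes the proof.
\end{proof}

In the twin's history we record $\mu'-c$. This costs $O(L^2/(k\eta))$ if $o\in C$, and nothing otherwise. Every call of \Peel\ has $\gamma\ge P\sigma$, so the error in Lemma~\ref{lem:shadow} is at most $\gamma$.

Errors of size $O(\gamma)$ in the solutions of a call are harmless. Indeed, the solutions are published with precision at least $P\gamma$, the functions $f_i$ have slope at most $1/(P\gamma)$, and the random shift in \Scale\ leaves each $I_g$ unchanged whp. We now examine a step according to the status of $o$.

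\paragraph*{Case 1: $o$ is frozen or lies outside $C$.}
By (C3) and (R), deleting $o$ changes every solution by $O(e^{-R}R/\eta)$, where $R$ is the radius of the separating cut. This is negligible. In Step 2 of \Split, the twin's sampled $\NN'(t)$ lies between the real sets $\NN(t\pm2e^{-R})$. Each $I_g$ is a monotone function of the uniform variable $t$, with at most $R$ values, so whp it is unchanged. The step has negligible cost.

\paragraph*{Case 2: $o$ is live in a call of \Peel\ with $h=0$.}
Let $x$ be the real solution and $\tilde x$ the shadow's, and let $\tilde M$ be the shadow's matrix. By comparison, $Z^-\le\tilde x\le x$. The active points have total load at most $k/5$ at $x$, so
\[
\tilde M(\tilde x)\preceq M(x)\preceq2e^\gamma M(Z^-)\preceq4e^\gamma\tilde M(\tilde x).
\]
Each free $x_i$ solves $ke^{x_i+c_i}+g_i(x_i)={\rm const}$, where $c_i=\ln(v_i^\top M^{-1}v_i)$. This solution is a $1$-Lipschitz function of $c_i$. Hence $\|x-\tilde x\|_\infty\le\gamma+2$, and the cost is negligible.

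\paragraph*{Case 3: $o$ is live but inactive in a call with $h\ge1$.}
Consider an equation of the call, possibly in a sample containing $o$. Let $x_{[e]}$ be its real solution with the right-hand side lowered by $e$. We claim that for every $a\ge0$,
\begin{equation}\label{eq:inactive}
x_{[ke^{-a}]}-a-\gamma\ \le\ \tilde x\ \le\ x_{[0]} .
\end{equation}
The upper bound holds because deletion increases loads. For the lower bound, Lemma~\ref{lem:peel}(a) gives $\tilde x\ge Z^-$. Restore $o$ at $\tilde x$ with log-weight $Z_o^--a$. Since $o$ has load at most $2$ at $Z^-$, this increases the matrix by a factor at most $1+e^{-a}$, and lowers each load by at most $ke^{-a}$. As $o$ is inactive, its coordinate in $x_{[ke^{-a}]}$ is at most $Z_o^-+\gamma$. Now apply Lemma~\ref{lem:cmp}(b), treating $o$ as fixed.

Take $a=L$. In a zoom step of slope $\lambda$, the solution changes by at most $k/(P\lambda)+O(\gamma)$, a negligible fraction of the precision. In Step 4, the level $s$ shifts negligibly and the integrands are monotone and bounded, so the integrals change negligibly.

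In Step 1, only the sample containing $o$ needs attention. Let $Y(s)$ and $Y'(s)$ be its real and twin values, each raised to at least $\phi=P^4\gamma$. The entry of $o$ is at most $\gamma$ and does not affect them. For $a\ge\gamma$ and $e_a=ke^{-a}/\omega$, (\ref{eq:inactive}) gives
\[
Y(s-e_a)-5a\le Y'(s)\le Y(s+e_a)+5a .
\]
Suppose that a rounding threshold $T=\phi2^{I-u}$ of \Scale\ separates $Y(s)$ from $Y'(s)$, and take $a=T/P$. One possibility is that $|Y(s)-T|\le6T/P$. This has probability $O(1/P)$ over $u$, for all $T$ together. Otherwise, $s$ is within $e_a$ of a point where the monotone function $Y$ crosses $T\pm6T/P$. This has probability $O(e_{T/P})$ over $s$, and the sum over $T$ is negligible. So all steps of the call have negligible cost.

\paragraph*{Case 4: $o$ is live and active in a call with $h\ge1$, or is live in a step of \Split\ itself.}
In \Scale, whp only the input from the sample containing $o$ differs, so the cost is $1/q$.

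In a zoom step of slope $\lambda$, the real solution satisfies the equation without $o$ up to the error (\ref{eq:del}). By Lemma~\ref{lem:cmp}(c), the solution changes by $O(1/\lambda)$ in $\ell_1$ and by $O(1/(k\lambda))$ in $\ell_\infty$. It thus changes by $O(1/(\sqrt k\lambda))$ in $\ell_2$, and the cost is $O(L^5/(\eta\sqrt k))\le1/q$.

In Step 4 of \Peel, Lemma~\ref{lem:cmp}(c) shows that the integrals change by $O(1/\omega)$ in $\ell_1$. The shadow's solution at level $s$ lies between the real solutions at levels $s-O(1/(k\omega))$ and $s$. So each integral changes by $O(1/(k\omega))$, and the cost is $O(L^2/(\omega\sqrt k))\le1/q$.

The size test and the shift $\mu$ also cost at most $1/q$. In Step 6(b) of \Split, deleting $o$ changes ${\rm err}(s)$ by $O(1)$ for either value of $s_o$, by (\ref{eq:del}) and Lemma~\ref{lem:cmp}(c). The other signs therefore cost $O(L^{-2})$.

\paragraph*{The total cost.}
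The point $o$ belongs to $O(L)$ clusters. If it is inactive in a call of \Peel, it is inactive in all sub-calls. By Lemma~\ref{lem:rounds}, it is thus active in $O(L^H)$ calls per cluster. Each of them has at most $bL/\eta$ rounds of $O(L^2)$ steps. The total cost is
\[
O\big(bL^{H+4}/(\eta q)\big)+O(1/L)+\text{negligible}\ \le\ 1/4 .
\]
Lemma~\ref{lem:comp} now completes the proof of Theorem~\ref{thm:weights}, and with it that of Theorem~\ref{thm:main}.\qed

\section{A lower bound}

Bun et al.~\cite{BNSV} proved the following for $d=1$ and any constant $\eps<1/4$. An $(\eps,1/(50n^2))$-differentially private algorithm that finds an interior point of $n$ inputs with probability $3/4$ needs $n=\Omega(\log^*X)$. They also used direct sums to obtain bounds for learning in higher dimensions. In our setting, a point in the hull need solve only one of the embedded instances, so an extra step is required.

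\begin{theorem}\label{thm:lower}
Let $d\ge2$ and $r=\lfloor d/2\rfloor$, and let $c>0$ be a small constant. If a $(0.1,c/(dn^2))$-differentially private algorithm finds a point in the hull of any $n$ grid points with probability $0.95$, then $\lceil n/r\rceil=\Omega(\log^*X)$.
\end{theorem}
\begin{proof}
By ignoring surplus points, we may assume that the algorithm takes $r$ blocks of $n_1=\lceil n/r\rceil$ points. Place the $j$th block on the segment $\{e_{2j-1}+te_{2j}:0\le t\le1\}$. A point $p$ in the hull has $p_{2j-1}>0$ for some $j$. For every such $j$, the ratio $p_{2j}/p_{2j-1}$ is an interior point of the $j$th block.

Fix a distribution on one-dimensional inputs of size $n_1$. Given an input, put it in a uniformly random block $j$, fill the other blocks independently from the distribution, and run the algorithm. If $j$ is the first index with $p_{2j-1}>0$, output the ratio, rounded to the grid. Otherwise abstain. This mechanism has the privacy of the algorithm. On a random input, $j$ is independent of the combined database, so
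\[
\Pr[\text{correct}]-9\Pr[\text{wrong}]\ge(0.95-0.45)/r=1/(2r).
\]
The private mechanisms with these finite input and output sets form a compact convex set. By the minimax theorem, one of them satisfies this inequality on every input. Condition it on not abstaining. The result is correct with probability at least $0.9$ and is $(0.2,O(rc/(dn^2)))$-differentially private. The bound of \cite{BNSV} gives $n_1=\Omega(\log^*X)$.
\end{proof}

\section{Conclusions}

For constant $\eps$ and small $\delta$, the sample complexity of privately finding a point in the convex hull lies between $\Omega(d\log^*X)$ and $\tilde O(d^{1+\alpha}\log^*X)$. The factor $d^\alpha$ comes from balancing the branching of \Peel\ against a polylogarithmic loss per level, and we do not know whether it is needed. It also remains open to attain the bound in polynomial time. The main obstacles are the searches in Steps 2, 3 and 6(b) of \Split.

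\end{document}
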